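# Critical Fidelity Levels and Integer Growth Exponents in Decoherence Time Control by Direct Energy Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with a finite-level open quantum memory (the plant), driven by vacuum fields and attached by a direct energy coupling to an initially independent finite-level controller. Its decoherence time is the first moment when the relative mean-square deviation of selected plant variables from their initial values exceeds a tolerance $\epsilon$. We ask how large this time can be made when the controller is arbitrary. The answer is governed by finitely many critical levels $0=\epsilon_0\leqslant\epsilon_1\leqslant\dots\leqslant\epsilon_\infty$, each given by a finite-dimensional minimization. Below $\epsilon_1$, the decoherence time is bounded uniformly over all controllers. Strictly between $\epsilon_k$ and $\epsilon_{k+1}$, its supremum grows as the $k$th power of the coupling strength, up to constant factors. Above $\epsilon_\infty$, a single time-invariant controller makes it infinite. We compute the levels for every noisy qubit. For dephasing by group characters, with isotropic weights and a maximally mixed initial state, we express them through Lovász numbers.

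## I. INTRODUCTION

A quantum memory has to retain noncommuting variables while exchanging energy with external fields. For finite-level systems in the Hudson–Parthasarathy framework [4], Vladimirov and Petersen [1] quantified this ability by the time $\tau(\epsilon)$ at which a relative mean-square deviation from the initial variables first exceeds $\epsilon$. They maximized its quadratic Taylor approximation in $\epsilon$ over the direct energy coupling between two given systems. Later work treats related criteria [2] and penalized classical control signals [3].

This leaves open what interconnection can achieve at all. The question is nontrivial because $\tau(\epsilon)$ is a first-passage time. Under a terminal criterion, the data could be swapped into a noiseless controller and returned at the end. Here, the data must stay readable in the noisy plant at every moment. A controller can hide only as much from the noise as the tolerance allows.

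The closest results belong to autonomous error correction. Lihm, Noh and Fischer [7] showed that the Knill–Laflamme condition [5] suffices for protection by strong engineered dissipation. Lebreuilly et al. [8] considered a prescribed code and a fixed engineered generator multiplied by a gain $\lambda$. They proved that a logical error $O(t\lambda^{-k})$, after an ideal final recovery, is achievable exactly under a Knill–Laflamme condition of order $k$. Shtanko et al. [9] gave further error estimates, including a lower bound for global decoders of stabilizer codes under Pauli noise. These converse results do not cover controllers whose structure and dimension vary with the gain, or which retain only part of the information.

The present paper allows all such controllers. We assume that only plant variables are weighted, that the controller starts independently of the plant, and that it has no access to the plant's output fields. We define levels $\epsilon_k$ and prove that the best decoherence time with coupling Hamiltonians of norm at most $\kappa$ is of exact order $\kappa^k$, as $\kappa\to\infty$, whenever $\epsilon_k<\epsilon<\epsilon_{k+1}$. Thus, apart from finitely many tolerances, no fractional or logarithmic growth occurs. If the controller dimension has a fixed, sufficiently large bound and the damping rate is at most $\gamma$, the order is $\min(\kappa,\gamma)^k$.

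Several ingredients are borrowed. The controller uses the error filtration and subsystem factorization of [6], as in [8], with a compensating Hamiltonian of the kind used for invariant subspaces in [10]. The upper bound is a quantitative, controlled version of the martingale argument of Maassen and Kümmerer [11]. The contribution is the identification of the critical levels, with matching bounds over all controllers.

## II. PLANT–CONTROLLER INTERCONNECTION

The plant has the space $\mathfrak H_1:=\mathbb C^d$, $d\geqslant2$. Its variables $X:=(X_j)_{1\leqslant j\leqslant n}$, $n=d^2-1$, initially form a basis of traceless Hermitian matrices. As in [1], it has a Hamiltonian $H_1$ and self-adjoint operators $L_1,\dots,L_{2r}$ of coupling to vacuum fields. Averaging over the fields gives the Schrödinger picture generator

$$\mathcal L_1=-i[H_1,\cdot]+\sum_{j=1}^r\mathcal D[G_j],\qquad \mathcal D[G](\rho):=G\rho G^\dagger-\tfrac12\{G^\dagger G,\rho\}, \tag{1}$$

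with jump operators $G_j:=L_{2j-1}+iL_{2j}$. We also put $G_0:=I$.

A *controller* has a finite-dimensional space $\mathfrak H_2$, an initial state $\rho_{\rm c}$ and its own vacuum fields. Its generator $\mathcal L_2$ has the form (1), with a Hamiltonian $H_2$ and jump operators $R_j$. It is attached to the plant by a Hermitian operator $H_{12}$ on $\mathfrak H_1\otimes\mathfrak H_2$. The joint initial state is $\rho_0\otimes\rho_{\rm c}$, and the joint generator is

$$\mathcal L=\mathcal L_1+\mathcal L_2-i[H_{12},\cdot]. \tag{2}$$

Operators and maps are tacitly extended by identities. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_\diamond$ for the Frobenius, trace, operator and diamond norms. The controller resources are bounded by

$$\|H_{12}\|_\infty\leqslant\kappa,\qquad \Big\|\sum_jR_j^\dagger R_j\Big\|_\infty\leqslant\gamma,\qquad \dim\mathfrak H_2\leqslant D, \tag{3}$$

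with no constraint on $H_2$.

In [1], the coupling is bilinear in the variables of the two systems. This is no restriction. Write $H_{12}=I\otimes Z_0+\sum_jX_j\otimes Z_j$ and move $Z_0$ into $H_2$. Then replace each $Z_j$ by the traceless operator $Z_j\otimes\sigma_3$, where the Pauli matrix $\sigma_3$ acts on an idle qubit in its $+1$ eigenstate. This at most doubles $\kappa$ and $D$.

## III. MEAN-SQUARE DEVIATION AND CRITICAL FIDELITY LEVELS

A real matrix $F$ selects the variables $\varphi:=FX$ and gives the weighting matrix $\Sigma:=F^{\rm T}F$. Assume that $\Delta_{\rm ref}:=\sum_j{\rm Tr}(\rho_0\varphi_j^2)>0$. Following [1], let

$$\Delta(t):=\sum_j\mathbf E\big((\varphi_j(t)-\varphi_j(0))^2\big),\qquad \tau(\epsilon):=\inf\{t\geqslant0:\ \Delta(t)>\epsilon\Delta_{\rm ref}\}, \tag{4}$$

with $\inf\emptyset:=+\infty$. The summands are squared disturbances in the sense of Ozawa [13]. We study the supremum $\tau_*(\epsilon;\kappa,\gamma,D)$ of $\tau(\epsilon)$ over the controllers satisfying (3). The plant, $\rho_0$ and $F$ are fixed throughout.

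For a completely positive (CP) map $\Psi=\sum_bK_b(\cdot)K_b^\dagger$ on the plant, define

$$\begin{aligned}\delta(\Psi)&:=\frac1{\Delta_{\rm ref}}\sum_j{\rm Tr}\big(\varphi_j^2\Psi(\rho_0)+\Psi(\varphi_j\rho_0\varphi_j)-\varphi_j\Psi(\{\varphi_j,\rho_0\})\big)\\&=\frac1{\Delta_{\rm ref}}\sum_{j,b}\big\|[\varphi_j,K_b]\sqrt{\rho_0}\big\|^2 .\end{aligned}\tag{5}$$

This functional is linear and nonnegative, and $\delta({\rm id})=0$.

Let $\Phi_t(\rho):={\rm Tr}_2\,{\rm e}^{t\mathcal L}(\rho\otimes\rho_{\rm c})$ be the reduced plant channel. Since $\varphi_j(0)$ acts on the initial plant space alone, $\mathbf E(\varphi_j(t)\varphi_j(0))={\rm Tr}(\varphi_j\Phi_t(\varphi_j\rho_0))$. Expanding the squares in (4) therefore gives

$$\Delta(t)=\Delta_{\rm ref}\,\delta(\Phi_t). \tag{6}$$

The noise generates the increasing operator spaces

$$\mathcal A_k:={\rm span}\{G_{j_1}\cdots G_{j_k}:0\leqslant j_1,\dots,j_k\leqslant r\},\qquad \mathcal S_k:={\rm span}\{A^\dagger B:A,B\in\mathcal A_k\}, \tag{7}$$

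with $\mathcal A_0=\mathcal S_0=\mathbb CI$. The space $\mathcal S_1$ is the Lindblad span of quantum metrology [12]. Call a CP map $\Psi$ *$k$-blind* if its adjoint satisfies

$$\Psi^*(S)=\alpha(S)\Psi^*(I),\qquad S\in\mathcal S_k, \tag{8}$$

for some scalars $\alpha(S)$. Conditionally on such an operation, the mean values of the operators in $\mathcal S_k$ do not depend on the input state.

Let $\mathfrak K_k$ be the set of channels (trace-preserving CP maps) which are finite sums of $k$-blind maps. Different summands may have different $\alpha$. The *critical levels* are

$$\epsilon_k:=\min_{\Phi\in\mathfrak K_k}\delta(\Phi). \tag{9}$$

They depend neither on $H_1$ nor on the magnitudes of the nonzero $G_j$.

To describe $\mathfrak K_k$ geometrically, attach a reference copy of $\mathbb C^d$. The Choi matrix of $\Psi$ is $\omega_\Psi:=\frac1d\sum_{x,y}|x\rangle\langle y|\otimes\Psi(|x\rangle\langle y|)$. For a reference–plant state $\omega$ and a plant operator $S$, put

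$$\Gamma(\omega,S):={\rm Tr}_1(\omega S)-{\rm Tr}(\omega S)\,{\rm Tr}_1\omega , \tag{10}$$

where ${\rm Tr}_1$ is the trace over the plant. Let $\mathcal Z_k$ be the compact set of states with $\Gamma(\omega,S)=0$ for all $S\in\mathcal S_k$.

**Lemma 1.** *A channel belongs to $\mathfrak K_k$ if and only if its Choi state is in the convex hull of $\mathcal Z_k$. In that case, $d^4$ blind summands suffice. The minimum (9) is attained, and*

$$0=\epsilon_0\leqslant\epsilon_1\leqslant\dots\leqslant\epsilon_{d^2-1}=\epsilon_{d^2}=\dots=:\epsilon_\infty . \tag{11}$$

*Proof.* We have ${\rm Tr}_1(\omega_\Psi S)=\frac1d\Psi^*(S)^{\rm T}$. Hence a nonzero CP map is $k$-blind exactly when its normalized Choi matrix is in $\mathcal Z_k$. This gives the first assertion. Carathéodory's theorem gives the second, together with compactness of $\mathfrak K_k$.

Product states lie in $\mathcal Z_k$, so $\mathfrak K_k$ contains all entanglement-breaking channels [14] and is nonempty. The sets $\mathfrak K_k$ decrease, and ${\rm id}\in\mathfrak K_0$. Finally, $\dim\mathcal A_k$ increases strictly until it becomes constant, so $\mathcal A_k=\mathcal A_{k-1}$ for $k\geqslant d^2$. ∎

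## IV. UPPER BOUNDS FOR ARBITRARY CONTROLLERS

We let a fictitious observer monitor the plant's output fields, which does not change $\Phi_t$. The observer can learn only a bounded amount about the reference system. For $\epsilon<\epsilon_k$, each sufficiently fast burst of $k$ photons reveals a definite amount on average, and this limits the storage time.

The first lemma provides a suitable detection scheme. For a word $w=(a_1,\dots,a_k)$, write $J_w:=J_{a_k}\cdots J_{a_1}$ and $S_w:=J_w^\dagger J_w$.

**Lemma 2.** *There are finitely many plant operators $J_a$ and a Hermitian $\widetilde H_1$ such that*

$$\mathcal L_1=-i[\widetilde H_1,\cdot]+\sum_a\mathcal D[J_a],\qquad {\rm span}\{S_w:|w|=k\}=\mathcal S_k\quad\text{for all }k. \tag{12}$$

*Proof.* Choose vectors $v_a=(z_a,u_a)\in\mathbb C\oplus\mathbb C^r$ such that the matrices $v_av_a^*$ span $\mathbb C^{(r+1)\times(r+1)}$. Then $\sum_au_au_a^*\succ0$. Multiplying all $u_a$ by the inverse square root of this matrix preserves the spanning property and achieves $\sum_au_au_a^*=I_r$.

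Put $J_a:=z_aI+\sum_ju_{aj}G_j$. The first equality in (12) follows from this normalization and the identity $\mathcal D[G+zI]=\mathcal D[G]+\frac12[\bar zG-zG^\dagger,\cdot]$.

By the spanning property, the maps $S\mapsto J_a^\dagger SJ_a$ have the same linear span as the maps $S\mapsto G_j^\dagger SG_l$, $0\leqslant j,l\leqslant r$. The images of $\mathcal S_k$ under the latter span $\mathcal S_{k+1}$, so the second equality follows by induction. ∎

Let $\mathcal J_a:=J_a(\cdot)J_a^\dagger$ and $\mathcal L_0:=\mathcal L-\sum_a\mathcal J_a$. The maps ${\rm e}^{s\mathcal L_0}$, $s\geqslant0$, are CP and do not increase the trace. For $k\geqslant1$, $\kappa,\gamma\geqslant1$ and $0<\eta\leqslant1$, consider either of the choices

$$(h,\theta):=\Big(\frac\eta\kappa,\ \frac1k\Big)\qquad\text{or}\qquad(h,\theta):=\Big(\frac\eta\gamma,\ \frac1k\Big\lceil\frac{2\pi}\eta\Big\rceil^{-dD}\Big). \tag{13}$$

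The next lemma supplies waiting times after which the controller has had almost no net effect on the plant.

**Lemma 3.** *For either choice in (13) and any controller satisfying (3), there is a closed set $\mathcal T\subset[0,h/k]$ of measure $|\mathcal T|\geqslant\theta h$ such that*

$$\|{\rm e}^{s\mathcal L_0}-\mathcal C_s\|_\diamond\leqslant C\eta,\qquad s\in\mathcal T. \tag{14}$$

*Here, $\mathcal C_s$ is a channel acting on the controller alone, and $C$ depends only on the plant.*

*Proof.* By Duhamel's formula, two contraction semigroups differ at time $s$ by at most $s$ times the norm of the difference of their generators. Since $\|\mathcal L_0-\mathcal L_2\|_\diamond\leqslant2\kappa+C$, the first choice works with $\mathcal T:=[0,h/k]$ and $\mathcal C_s:={\rm e}^{s\mathcal L_2}$.

For the second choice, let $H:=\widetilde H_1+H_2+H_{12}$. Then $\|\mathcal L_0+i[H,\cdot]\|_\diamond\leqslant2\gamma+C$. Cover the unit circle by $\lceil2\pi/\eta\rceil$ closed arcs of length at most $\eta$. The operator $H$ has at most $dD$ eigenvalues $\nu_j$. By the pigeonhole principle, there is a closed set $\mathcal T'\subset[0,h/k]$ of measure at least $\theta h$ on which each ${\rm e}^{-is\nu_j}$ stays in a single arc. On $\mathcal T:=\mathcal T'-\min\mathcal T'$, we then have $\|{\rm e}^{-isH}-I\|_\infty\leqslant\eta$. Thus (14) holds with $\mathcal C_s:={\rm id}$. ∎

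**Theorem 1.** *Suppose $k\geqslant1$ and $0<\epsilon<\epsilon_k$. Then every controller satisfying (3) with $\kappa,\gamma\geqslant1$ has*

$$\tau(\epsilon)\leqslant\min\big(C\kappa^{k-1},\ C_D\gamma^{k-1}\big). \tag{15}$$

*The constant $C$ depends only on the plant, $\rho_0$, $F$, $k$ and $\epsilon$, while $C_D$ also depends on $D$.*

*Proof.* Put $g(\omega):=\sum_{|w|=k}\|\Gamma(\omega,S_w)\|^2$. This function is continuous and, by Lemma 2, vanishes exactly on $\mathcal Z_k$.

Consider the probability measures $\mathsf m$ on reference–plant states whose mean is the Choi state of a channel $\Phi$ with $\delta(\Phi)\leqslant\epsilon$. They form a nonempty weakly compact set, over which

$$g_0:=\min_{\mathsf m}\int g\,{\rm d}\mathsf m>0. \tag{16}$$

Indeed, a measure with zero integral is supported by $\mathcal Z_k$. Lemma 1 would then give $\Phi\in\mathfrak K_k$, contrary to $\epsilon<\epsilon_k$.

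Take $h$, $\theta$, $\mathcal T$ from Lemma 3. For $w=(a_1,\dots,a_k)$, define the CP map

$$\mathcal I_w:=\int_{\mathcal T^k}{\rm e}^{(h-s_1-\dots-s_k)\mathcal L}\,\mathcal J_{a_k}{\rm e}^{s_k\mathcal L_0}\cdots\mathcal J_{a_1}{\rm e}^{s_1\mathcal L_0}\,{\rm d}s_1\cdots{\rm d}s_k . \tag{17}$$

Iterating the identity ${\rm e}^{h\mathcal L}={\rm e}^{h\mathcal L_0}+\sum_a\int_0^h{\rm e}^{(h-s)\mathcal L}\mathcal J_a{\rm e}^{s\mathcal L_0}{\rm d}s$ a total of $k$ times shows that ${\rm e}^{h\mathcal L}-\sum_w\mathcal I_w$ is also CP. This remainder and the maps (17) form a quantum instrument with finitely many outcomes.

The leftmost factor in (17) preserves the trace over the plant and controller. So do the channels $\mathcal C_s$, which commute with the $\mathcal J_a$. Hence, for any reference–plant–controller state $\varrho$ with $\omega:={\rm Tr}_2\varrho$, the bound (14) gives

$$\big\|\,|\mathcal T|^{-k}\,{\rm Tr}_{12}\,\mathcal I_w(\varrho)-{\rm Tr}_1(\omega S_w)\big\|_1\leqslant C\eta . \tag{18}$$

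Apply the instrument repeatedly, starting from $\varrho_0:=\omega_{\rm id}\otimes\rho_{\rm c}$. Let $\varrho_l$ be the normalized conditional state after $l$ steps, and put $\omega_l:={\rm Tr}_2\varrho_l$ and $M_l:={\rm Tr}_1\omega_l$. With $\mathbb E$ denoting the average over outcomes, $\mathbb E\omega_l$ is the Choi state of $\Phi_{lh}$.

Since ${\rm e}^{h\mathcal L}$ does not change the reference marginal, $M_l$ is a martingale of density matrices. Its increments are orthogonal and $\|M_l\|\leqslant1$, so

$$\sum_{l\geqslant0}\mathbb E\|M_{l+1}-M_l\|^2\leqslant1. \tag{19}$$

Given the first $l$ outcomes, let $p_w$ be the probability that the next one is $w$, and let $M^w$ be the resulting reference state. By (18) and its trace,

$$p_w\leqslant C|\mathcal T|^k,\qquad \big\|\,|\mathcal T|^{-k}p_w(M^w-M_l)-\Gamma(\omega_l,S_w)\big\|\leqslant C\eta,$$

where $M^w$ is arbitrary if $p_w=0$. Consequently,

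$$\|\Gamma(\omega_l,S_w)\|^2\leqslant C\big(|\mathcal T|^{-k}p_w\|M^w-M_l\|^2+\eta^2\big).$$

Summing over $w$ and using (19), we obtain, for every $N\geqslant1$,

$$\frac1N\sum_{l=0}^{N-1}\mathbb Eg(\omega_l)\leqslant C_0\Big(\frac1{N(\theta h)^k}+\eta^2\Big), \tag{20}$$

where $C_0$ depends only on the plant and $k$.

Now fix $\eta\in(0,1]$ with $C_0\eta^2\leqslant g_0/2$. Take any $0\leqslant t<\tau(\epsilon)$ and put $N:=\lfloor t/h\rfloor+1$. By (6), the channel $\frac1N\sum_{l<N}\Phi_{lh}$ has $\delta\leqslant\epsilon$. The average of the distributions of $\omega_0,\dots,\omega_{N-1}$ is therefore admissible in (16), so the left-hand side of (20) is at least $g_0$. It follows that

$$t<Nh\leqslant\frac{2C_0}{g_0\theta^k}\,h^{1-k}.$$

The two choices in (13) give the two bounds in (15). ∎

The first bound in (15) also holds for piecewise continuous time-varying controllers, and with $-i[H_{12},\cdot]$ replaced by any joint Lindblad generator of diamond norm at most $2\kappa$. The proof is the same, with propagators in place of exponentials. The second bound uses time invariance.

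## V. CONTROLLER SYNTHESIS

The controller will apply a minimizer of (9) once, retain its dilation, and then protect the result. The next lemma provides the protection, with all engineered damping confined to the controller.

**Lemma 4.** *Let $k\geqslant1$, let $\mathfrak B$ be a finite-dimensional space, and let a nonzero subspace $\mathfrak C\subset\mathfrak H_1\otimes\mathfrak B$ satisfy*

$$\langle x,Sy\rangle=\alpha(S)\langle x,y\rangle,\qquad x,y\in\mathfrak C,\quad S\in\mathcal S_k. \tag{21}$$

*Then there exist a space $\mathfrak E$ of dimension at most $d^2$, with an orthonormal basis $|0\rangle,|1\rangle,\dots$, and Hermitian operators $H_{\rm s}$, $H_{\rm f}$ on $\mathfrak H_1\otimes\mathfrak B\otimes\mathfrak E$, with $\|H_{\rm f}\|_\infty\leqslant1$, for which the generator*

$$\mathcal N_\lambda:=-i[H_{\rm s},\cdot]+\sum_{j=1}^r\mathcal D[G_j]+\lambda\big(-i[H_{\rm f},\cdot]+\mathcal R\big),\qquad \mathcal R:=\sum_{l\geqslant1}\mathcal D[|0\rangle\langle l|], \tag{22}$$

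*has the following property. For any operator $\xi$ on $\mathfrak C$, the term proportional to $\lambda$ annihilates $\widehat\xi:=\xi\otimes|0\rangle\langle0|$, and*

$$\|{\rm e}^{t\mathcal N_\lambda}\widehat\xi-\widehat\xi\|_1\leqslant C\|\xi\|_1\big(\lambda^{-1}+t\lambda^{-k}\big),\qquad t\geqslant0,\quad\lambda\geqslant1, \tag{23}$$

*with $C$ independent of $\xi$, $t$, $\lambda$. If $\mathcal A_k=\mathcal A_{k-1}$, the term $t\lambda^{-k}$ can be omitted.*

*Proof.* We first factor out the action of the noise. By (21), the form $\alpha(A^\dagger B)$ on $\mathcal A_k$ is positive semi-definite, and its null space consists of the operators vanishing on $\mathfrak C$. Let $\mathfrak G$ be the quotient Hilbert space, with classes $[A]$ and the unit vector $|0\rangle:=[I]$. By (21) again, $T(x\otimes[A]):=Ax$ defines an isometry $T:\mathfrak C\otimes\mathfrak G\to\mathfrak H_1\otimes\mathfrak B$.

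Let $q_0:=|0\rangle\langle0|$, and let $q_a$ project onto $[\mathcal A_a]\ominus[\mathcal A_{a-1}]$ for $1\leqslant a\leqslant k$. We call $a$ the level. Define $G_j'$ on $\mathfrak G$ by $G'_j[A]:=[G_jA]$ for $A\in\mathcal A_{k-1}$, and $G_j'q_k:=0$. This operator is well defined, raises the level by at most one, and satisfies

$$G_jT(I-q_k)=TG_j'. \tag{24}$$

With $\Lambda:=\frac12\sum_{j\geqslant1}G_j^\dagger G_j$ and $\Lambda':=\frac12\sum_{j\geqslant1}G_j'^\dagger G_j'$, it follows that $(I-q_k)T^\dagger\Lambda T(I-q_k)=\Lambda'$.

Next, we prevent the evolution between jumps from raising the level. Put $\Pi_a:=Tq_aT^\dagger$ for $a\leqslant k$ and $\Pi_{k+1}:=I-TT^\dagger$. Choose

$$H_{\rm s}:=i\sum_{a>b}(\Pi_a\Lambda\Pi_b-\Pi_b\Lambda\Pi_a).$$

Then

$$B:=-iH_{\rm s}-\Lambda=-\sum_a\Pi_a\Lambda\Pi_a-2\sum_{a<b}\Pi_a\Lambda\Pi_b .$$

Define $B'$ on $\mathfrak G$ by the last expression with $q_a$, $\Lambda'$ in place of $\Pi_a$, $\Lambda$. It does not raise the level, and

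$$BT(I-q_k)=TB',\qquad B'+B'^\dagger=-2\Lambda'. \tag{25}$$

In particular, $\mathcal M(Z):=B'Z+ZB'^\dagger+\sum_{j\geqslant1}G_j'ZG_j'^\dagger$ is a Lindblad generator on $\mathfrak G$.

Let $\mathfrak E$ be a copy of $\mathfrak G$, let $U$ be the swap on $\mathfrak G\otimes\mathfrak E$, and put $H_{\rm f}:=TUT^\dagger$. The isometry $T$ intertwines $-i[H_{\rm f},\cdot]+\mathcal R$ with $\mathcal F:=-i[U,\cdot]+\mathcal R$. The latter annihilates $\zeta_0:=q_0\otimes q_0$, and $\widehat\xi=T(\xi\otimes\zeta_0)T^\dagger$. This proves the first assertion.

We claim that, for some $c>0$ and all operators $Z$ on $\mathfrak G\otimes\mathfrak E$,

$$\|{\rm e}^{t\mathcal F}Z-({\rm Tr}Z)\zeta_0\|_1\leqslant C{\rm e}^{-ct}\|Z\|_1. \tag{26}$$

The no-jump matrix of $\mathcal F$ is $-iU-\frac12I\otimes(I-q_0)$. It commutes with $(I-q_0)\otimes I+I\otimes(I-q_0)$, which each jump lowers by one, so at most two jumps occur. An eigenvector of the no-jump matrix with an imaginary eigenvalue has the form $x\otimes|0\rangle$ and is an eigenvector of $U$. It is therefore a multiple of $|00\rangle$, and the matrix is Hurwitz on $|00\rangle^\perp$. The finite expansion in the number of jumps now shows that every state converges to $\zeta_0$. In finite dimensions, this implies (26).

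Consider the auxiliary state $\zeta(t):={\rm e}^{t(\mathcal M+\lambda\mathcal F)}\zeta_0$, which satisfies

$$\zeta(t)=\zeta_0+\int_0^t{\rm e}^{\lambda(t-s)\mathcal F}\mathcal M\zeta(s)\,{\rm d}s. \tag{27}$$

Since $\mathcal M\zeta(s)$ is traceless, (26) gives $\|\zeta(t)-\zeta_0\|_1\leqslant C/\lambda$.

Let $Q_l:=\sum_{a+b\geqslant l}q_a\otimes q_b$. Among the operators in $\mathcal M$ and $\mathcal F$ which act from the left, only the $G_j'$ raise the total level, and by at most one. Hence, for $l\geqslant1$,

$$Q_l\,{\rm e}^{t\mathcal F}(Z)=Q_l\,{\rm e}^{t\mathcal F}(Q_lZ),\qquad\|Q_l\mathcal M(Z)\|_1\leqslant C\|Q_{l-1}Z\|_1,\qquad Q_l\zeta_0=0.$$

Together with (26) and (27), these relations give $\sup_t\|Q_l\zeta(t)\|_1\leqslant\frac C\lambda\sup_t\|Q_{l-1}\zeta(t)\|_1$. Since $Q_0=I$, induction yields

$$\|(q_k\otimes I)\zeta(t)\|_1\leqslant\|Q_k\zeta(t)\|_1\leqslant C\lambda^{-k}. \tag{28}$$

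Finally, substitute $T(\xi\otimes\zeta(t))T^\dagger$ into the equation $\dot\varrho=\mathcal N_\lambda\varrho$. The terms proportional to $\lambda$ cancel. The residual is a fixed bilinear function of $\xi$ and $\zeta(t)$. By (24) and (25), it vanishes when $\zeta(t)$ is compressed on both sides by $(I-q_k)\otimes I$. By (28), its trace norm is thus at most $C\|\xi\|_1\lambda^{-k}$.

Duhamel's formula and the bound on $\zeta(t)-\zeta_0$ now give (23). If $\mathcal A_k=\mathcal A_{k-1}$, then $q_k=0$ and there is no residual. ∎

Owing to $H_{\rm s}$, the operator $\sum_jG_j^\dagger G_j$ need not be counted as a further error, as it is in [8]. For example, $G_1=|1\rangle\langle1|+|2\rangle\langle2|+|2\rangle\langle3|$ satisfies (21) on ${\rm span}\{|1\rangle,|2\rangle\}$ for every $k$. The condition of [8] fails there at order two, because $G_1^\dagger G_1|1\rangle$ and $G_1^\dagger G_1|2\rangle$ have different norms.

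It remains to load the protected subspaces with a time-invariant coupling, without exceeding the tolerance during the transient.

**Theorem 2.** *For every $k\geqslant1$, there is a family of controllers of dimension at most $2d^8$, indexed by $\lambda\geqslant1$, with $\|H_{12}\|_\infty\leqslant\lambda+C$ and $\|\sum_jR_j^\dagger R_j\|_\infty\leqslant\lambda$, such that*

$$\delta(\Phi_t)\leqslant\epsilon_k+C\big(\lambda^{-1/2}+t\lambda^{-k}\big),\qquad t\geqslant0. \tag{29}$$

*Here, $C$ is independent of $\lambda$ and $t$. For $k=d^2$, the term $t\lambda^{-k}$ can be omitted.*

*Proof.* Let $\Phi=\sum_a\Psi_a$ be a minimizer in (9), with at most $d^4$ nonzero $k$-blind summands. Take Stinespring operators $V_a:\mathfrak H_1\to\mathfrak H_1\otimes\mathfrak B_a$, with $\dim\mathfrak B_a\leqslant d^2$ and $\Psi_a^*(S)=V_a^\dagger SV_a$. By (8), the range of $V_a$ satisfies (21). Let $\mathfrak E_a$, $H_{{\rm s},a}$, $H_{{\rm f},a}$ be provided by Lemma 4, and put

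$$\mathfrak H_2:=\mathbb C|{\rm in}\rangle\oplus\bigoplus_a\mathfrak B_a\oplus\bigoplus_a(\mathfrak B_a\otimes\mathfrak E_a),\qquad\rho_{\rm c}:=|{\rm in}\rangle\langle{\rm in}| .$$

Then $\dim\mathfrak H_2\leqslant1+d^6+d^8\leqslant2d^8$. Operators defined on a summand are extended by zero.

Since $\sum_aV_a^\dagger V_a=I$, the formula $V(x\otimes|{\rm in}\rangle):=\bigoplus_aV_ax$ defines a partial isometry into $\mathfrak H_1\otimes\bigoplus_a\mathfrak B_a$. Set $H_2:=0$ and

$$H_{12}:=-H_1+\sum_aH_{{\rm s},a}+\lambda\Big(V+V^\dagger+\sum_aH_{{\rm f},a}\Big).$$

The controller jump operators are $\sqrt\lambda$ times the following: the maps $y\mapsto y\otimes|0\rangle$ from $\mathfrak B_a$ to $\mathfrak B_a\otimes\mathfrak E_a$, and the operators $I\otimes|0\rangle\langle l|$, $l\geqslant1$, on $\mathfrak B_a\otimes\mathfrak E_a$.

The norm bounds follow from the orthogonality of the summands. Each block $\mathfrak H_1\otimes\mathfrak B_a\otimes\mathfrak E_a$ is invariant, and the generator on it is (22).

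Write $\mathcal L=\mathcal L_{\rm s}+\lambda\mathcal L_{\rm f}$, with both parts independent of $\lambda$. For a plant state $\rho$, the state $\widehat\rho:=\bigoplus_aV_a\rho V_a^\dagger\otimes|0\rangle\langle0|$ is stationary for $\mathcal L_{\rm f}$ by Lemma 4. Direct substitution gives

$${\rm e}^{s\mathcal L_{\rm f}}(\rho\otimes\rho_{\rm c})=(uI+vV)(\rho\otimes\rho_{\rm c})(uI+vV)^\dagger+(1-|u|^2-|v|^2)\widehat\rho, \tag{30}$$

where $u'=-iv$, $v'=-iu-v/2$, $u(0)=1$ and $v(0)=0$. Both $u(s)$ and $v(s)$ are $O({\rm e}^{-s/4})$.

The plant marginal of (30) is $|u|^2\rho+(1-|u|^2)\Phi(\rho)$. The corresponding channel has $\delta=(1-|u|^2)\epsilon_k\leqslant\epsilon_k$. For $t\leqslant t_0:=\lambda^{-1/2}$, the true evolution differs from ${\rm e}^{\lambda t\mathcal L_{\rm f}}$ by at most $t_0\|\mathcal L_{\rm s}\|_\diamond$. This proves (29) on $[0,t_0]$.

At time $t_0$, the joint state is within $C\lambda^{-1/2}$ of $\widehat\rho$ in trace norm. By contractivity and (23), it stays within $C(\lambda^{-1/2}+t\lambda^{-k})$ of $\widehat\rho$ for $t\geqslant t_0$, uniformly in $\rho$. The plant marginal of $\widehat\rho$ is $\Phi(\rho)$ and $\delta$ is linear, so (29) follows. The last assertion uses $\mathcal A_{d^2}=\mathcal A_{d^2-1}$. ∎

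## VI. OPTIMAL DECOHERENCE TIME

The two preceding theorems combine into the main result.

**Theorem 3.** *For the interconnection of Section II and the levels (9), the following statements hold.*

*(a) If $0<\epsilon<\epsilon_1$, then $\tau(\epsilon)$ is bounded uniformly over all controllers, with no constraint on $\kappa$, $\gamma$ or $D$.*

*(b) If $k\geqslant1$ and $\epsilon_k<\epsilon<\epsilon_{k+1}$, then*

$$c\min(\kappa,\gamma)^k\leqslant\tau_*(\epsilon;\kappa,\gamma,D)\leqslant\min\big(C\kappa^k,\ C_D\gamma^k\big) \tag{31}$$

*for all $\kappa,\gamma\geqslant\lambda_0$ and $D\geqslant2d^8$. The positive constants $c$, $C$, $\lambda_0$ are independent of $\kappa$, $\gamma$, $D$, and $C_D$ is independent of $\kappa$, $\gamma$.*

*(c) If $\epsilon>\epsilon_\infty$, some controller of dimension at most $2d^8$ has $\tau(\epsilon)=+\infty$. If $0<\epsilon<\epsilon_\infty$, no controller does.*

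*Proof.* Theorem 1, applied with the indices $1$, $k+1$ and $d^2$, gives (a), the upper bound in (b), and the second part of (c), respectively.

For the lower bound, use Theorem 2 with $\lambda:=\frac12\min(\kappa,\gamma)$. For large $\lambda$, the controller satisfies (3), and $C\lambda^{-1/2}\leqslant\frac12(\epsilon-\epsilon_k)$. Then (29) gives $\tau(\epsilon)\geqslant(\epsilon-\epsilon_k)\lambda^k/(2C)$. With $k=d^2$ and $\lambda$ large, Theorem 2 gives the first part of (c). ∎

When only the coupling strength is constrained, (31) gives the exact order $\kappa^k$. In the setting of [1], both systems are fixed and only the coupling varies. For plant weights and a product initial state, the second bound in (15) shows that the exact decoherence time is then bounded over all couplings, however strong, whenever $0<\epsilon<\epsilon_\infty$.

## VII. COMPUTING THE CRITICAL LEVELS

For all sufficiently small $\epsilon$, the growth exponent is the largest $k$ with $\epsilon_k=0$, unless $\epsilon_\infty=0$. This integer can be found from linear matrix inequalities. Decompose $\mathfrak H_1=\bigoplus_a\mathfrak M_a\otimes\mathfrak N_a$ so that the unital algebra generated by the $\varphi_j$ is $\bigoplus_a{\rm End}(\mathfrak M_a)\otimes I$. Let $P_a$ project onto the $a$th summand.

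**Theorem 4.** *Suppose $\rho_0\succ0$. Then $\epsilon_k=0$ if and only if, for every $a$, there is a density matrix $\omega_a$ on $\mathfrak N_a$ such that*

$${\rm Tr}_{\mathfrak N_a}\big((I\otimes\omega_a)P_aSP_a\big)\in\mathbb CI,\qquad S\in\mathcal S_k. \tag{32}$$

*Proof.* By (5), $\delta(\Psi)=0$ exactly when all Kraus operators of $\Psi$ commute with the $\varphi_j$, that is, have the form $K_b=\bigoplus_aI\otimes K_{ab}$.

Suppose a channel in $\mathfrak K_k$ has $\delta=0$. Then so does each of its blind summands. Given $a$, trace preservation provides a summand with $\sum_bK_{ab}K_{ab}^\dagger\ne0$. Normalize this matrix to obtain $\omega_a$. Compressing (8) by $P_a$ and tracing over $\mathfrak N_a$ gives (32).

Conversely, under (32), the maps $\rho\mapsto{\rm Tr}_{\mathfrak N_a}(P_a\rho P_a)\otimes\omega_a$ are $k$-blind, have $\delta=0$, and sum to a channel. ∎

For a qubit, there is a single threshold, and it does not depend on the type of noise.

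**Theorem 5.** *Let $d=2$, let $X$ consist of the Pauli matrices, and put $\mu:=\mathbf EX(0)$. If some $G_j$ is not a multiple of $I$, then*

$$\epsilon_1=\epsilon_\infty=2-\frac2{{\rm Tr}\Sigma}\max\mathbb E|\Sigma(v+\mu)|, \tag{33}$$

*where the maximum is over finitely supported zero-mean random unit vectors $v\in\mathbb R^3$. This equals $2-2\lambda_{\max}(\Sigma)/{\rm Tr}\Sigma$ if $\mu=0$, and $2-\frac23\sqrt{1+|\mu|^2}$ if $\Sigma=I_3$.*

*Proof.* In a suitable basis, $\sigma_3\in\mathcal S_1$. Suppose a CP map $\Psi$ has $\Psi^*(\sigma_3)$ proportional to $\Psi^*(I)$. Its Choi matrix, partitioned by the output basis, then has proportional diagonal blocks. If one of them vanishes, the matrix is a tensor product.

Otherwise, an invertible diagonal congruence on the output brings it to the form $\left[\begin{smallmatrix}Z&Y\\Y^\dagger&Z\end{smallmatrix}\right]$. The partial transpose of this matrix is its conjugate by $\sigma_1$, hence positive semi-definite. Two-qubit states with positive partial transpose are separable [15]. Thus $\mathfrak K_k$ is the set of entanglement-breaking channels for every $k\geqslant1$.

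By [14], these channels have the form

$$\Phi(\rho)=\tfrac12\mathbb E\big[{\rm Tr}((I+v^{\rm T}X)\rho)\,(I+u^{\rm T}X)\big],$$

where $u$, $v$ are finitely supported random unit vectors and $\mathbb Ev=0$. Since $\{X_j,\rho_0\}=X_j+\mu_jI$ and $\Delta_{\rm ref}={\rm Tr}\Sigma$, formula (5) becomes

$$\delta(\Phi)=2-\frac{2}{{\rm Tr}\Sigma}\mathbb E\big(u^{\rm T}\Sigma(v+\mu)\big).$$

Optimization over $u$ gives (33).

If $\mu=0$, take $v$ to be a leading unit eigenvector of $\Sigma$ with a random sign. If $\Sigma=I_3$, then $\mathbb E|v+\mu|\leqslant\sqrt{1+|\mu|^2}$, with equality when $v\perp\mu$. ∎

Every exponent occurs in the high-fidelity regime. Take $2k+1$ qubits in the maximally mixed state, with

$$G_j=\sigma_3^{(j)},\qquad\varphi_1=\prod_j\sigma_3^{(j)},\qquad\varphi_2={\rm sign}\sum_j\sigma_1^{(j)}.$$

The weighted variables are anticommuting involutions, so they generate a qubit factor. The span of $|+\cdots+\rangle$ and $|-\cdots-\rangle$ is invariant under them. Products of between $1$ and $2k$ distinct $G_j$ compress to zero on this span. Thus (32) holds, and $\epsilon_k=0$.

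On the other hand, $\varphi_1\in\mathcal S_{k+1}$. Given a channel in $\mathfrak K_{k+1}$, feed the maximally mixed state into the complementary factor and trace that factor out afterwards. The resulting qubit channel has the same $\delta$ and is entanglement-breaking by the proof of Theorem 5. Formula (33) with $\Sigma={\rm diag}(1,1,0)$ and $\mu=0$ gives $\delta\geqslant1$. Measuring $\varphi_1$ and preparing a corresponding eigenstate attains this value. Hence $\epsilon_{k+1}=\epsilon_\infty=1$, and the optimal order is $\kappa^k$ for all $0<\epsilon<1$.

Several exponents can also occur for one plant. Let $\mathbb G$ be an abelian group of order $d$, let $\mathfrak H_1=\ell^2(\mathbb G)$, and let each $G_j$ be a nonzero multiple of the operator of multiplication by a character $\chi_j$. Denote by $\mathcal X_k$ the set of nontrivial characters $\bar\chi\chi'$, where $\chi$ and $\chi'$ are products of at most $k$ of the $\chi_j$.

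Let $\vartheta_k$ be the Lovász number of the Cayley graph on the dual group with connection set $\mathcal X_k$. By [16], it is the largest sum of entries of a positive semi-definite unit-trace matrix vanishing on the edges. Averaging this matrix over translations and taking the Fourier transform gives

$$\vartheta_k=d\max\Big\{\pi(0):\ \pi\text{ is a probability distribution on }\mathbb G,\ \ \sum_y\pi(y)\chi(y)=0\ \text{ for all }\chi\in\mathcal X_k\Big\}. \tag{34}$$

**Theorem 6.** *For this plant, suppose $\rho_0=I/d$, ${\rm Tr}(X_jX_l)=d\delta_{jl}$ and $F=I_n$. Then*

$$\epsilon_k=\frac{2d^2}{d^2-1}\Big(1-\frac{\vartheta_k}d\Big). \tag{35}$$

*Proof.* The identity $K+\sum_jX_jKX_j=d({\rm Tr}K)I$ turns (5), for a channel, into

$$\delta(\Phi)=\frac{2d^2}{d^2-1}(1-f),\qquad f:=\frac1{d^2}\sum_b|{\rm Tr}K_b|^2.$$

The space $\mathcal S_k$ is spanned by $I$ and $\mathcal X_k$. A random translation of $\mathbb G$ with an optimal distribution $\pi$ from (34) is therefore $k$-blind, and it has $f=\pi(0)=\vartheta_k/d$.

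Conversely, let $\Psi\neq0$ be $k$-blind, with Kraus operators $K_b$, and put $m_x:=\langle x|\Psi^*(I)|x\rangle$. For $m_x>0$, define the distribution $p(y|x):=\langle y|\Psi(|x\rangle\langle x|)|y\rangle/m_x$. For $m_x=0$, let $p(\cdot|x)$ be a copy of any distribution already defined.

By (8), $\sum_yp(y|x)\chi(y)=\alpha(\chi)$ for all $x$ and all $\chi\in\mathcal X_k$. Since $\sum_x\bar\chi(x)=0$, the distribution $\pi(y):=\frac1d\sum_xp(x+y|x)$ is admissible in (34). Thus $\sum_xp(x|x)\leqslant\vartheta_k$. The Minkowski and Cauchy–Schwarz inequalities give

$$\sum_b|{\rm Tr}K_b|^2\leqslant\Big(\sum_x\sqrt{m_xp(x|x)}\Big)^2\leqslant\vartheta_k\,{\rm Tr}\Psi^*(I).$$

Summation over the blind summands of a channel yields $f\leqslant\vartheta_k/d$. ∎

For example, take $\mathbb G=\mathbb Z_6$ with one generating character. The graphs for $k=1,2,3$ are the hexagon, the octahedron and the complete graph, with Lovász numbers $3$, $2$ and $1$. The optimal decoherence time behaves as follows.

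| Tolerance | Optimal decoherence time as $\kappa\to\infty$ |
|---|---|
| $0<\epsilon<36/35$ | bounded |
| $36/35<\epsilon<48/35$ | of order $\kappa$ |
| $48/35<\epsilon<12/7$ | of order $\kappa^2$ |
| $\epsilon>12/7$ | infinite for all large $\kappa$ |

Theorem 3 does not determine the growth at the critical levels themselves, or the best constants in (31). It also leaves aside field-mediated coupling, in which the controller receives the output fields whose loss underlies Theorem 1.
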